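# Inferring arbitrary rankings from first order marginals after a small shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Polls often report only how frequently each of $n$ candidates is placed in each position. We ask when these first order marginals determine a sparse distribution over rankings. Jagabathula and Shah gave a sufficient condition, which holds for up to $(1-\varepsilon)n\log n$ uniformly random rankings. For generic weights, we replace it by a weaker condition that characterizes when the distribution is the unique sparsest fit. Our main result is that this condition needs very little randomness. Take $K$ *arbitrary* rankings and reshuffle $t$ random candidates in each. As $t\to\infty$, exact recovery succeeds with probability tending to one whenever
$$K\le\min\{(1-\varepsilon)n^2,\ (t!)^{1-\varepsilon}\}.$$
Conversely, if $K>(n-1)^2+1$ or $K/t!\to\infty$, there are rankings for which every estimator fails. Thus any $(1-\varepsilon)n^2$ rankings become recoverable once $(2+\varepsilon)\log n/\log\log n$ candidates are reshuffled in each, and both leading constants are optimal.

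## 1 Introduction

We study the recovery of a distribution over permutations from its first order marginals. The problem arises in polling, rank aggregation and multi-object tracking. Jagabathula and Shah [1] showed that it can be solved when the weights have distinct subset sums and every ranking in the support has a *witness*: a candidate whom it alone puts in some position. They justified this condition by drawing the rankings independently and uniformly at random.

**A motivating example.** Suppose that all voters prefer $A$ and $B$ to $C$ and $D$, but disagree within each pair. There are four blocs: $ABCD$, $BACD$, $ABDC$ and $BADC$. Moving the same weight from each of the middle two blocs to each of the outer two leaves all the marginals unchanged. So even four rankings can be impossible to recover.

The trouble comes from the similarity of the rankings. Uniformly random rankings are almost never similar, whereas real opinions are clustered. We therefore let an adversary choose the rankings, with any clustering and any repetitions, and then disturb each ranking in a few random places. How large must the disturbance be, and how many rankings can then be recovered? We answer both questions up to a factor $1+o(1)$.

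**Organization.** Section 2 fixes notation and discusses earlier work. Section 3 states three theorems, which are proved in Sections 4, 5 and 6. Section 7 concludes.

## 2 Background and preliminaries

**Setup.** Let $S_n$ be the group of permutations of $[n]=\{1,\dots,n\}$, with $n\ge4$. A *cell* is an element of $[n]^2$, and $M=n^2$ is the number of cells. We identify $\sigma\in S_n$ with its set of cells $\{(i,\sigma(i)):i\in[n]\}$ and write $P^\sigma$ for the indicator matrix of this set. A distribution $f$ with support $\{\sigma_1,\dots,\sigma_K\}$ and weights $p_k=f(\sigma_k)>0$ has *sparsity* $K$ and marginals
$$Q=\sum_{k=1}^K p_kP^{\sigma_k}.$$
The permutation matrices span a space of dimension $(n-1)^2+1$. Logarithms are natural.

**Problem statement and result.** As in [1], we are given $Q$ exactly and must output $f$, without knowing $K$. We characterize the supports for which the sparsest fit succeeds with generic weights. We then find the threshold for recovery of slightly perturbed worst-case supports. These are results on identifiability: our decoder is a finite search, and we do not claim that it is efficient.

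### 2.1 Relation to recovery by witnesses

Theorem 1 of [1] recovers $f$ under two hypotheses:

* **P1.** The weights have distinct subset sums.
* **P2.** Each $\sigma_k$ has a cell that lies in no other $\sigma_j$.

For uniformly random rankings, [1] asserts these for $K\le0.6n$. The journal version [2, Theorems III.1 and III.3] strengthens P1 to the absence of small integer relations among the weights, proves that $f$ is then the unique sparsest fit, and reaches $K\le(1-\varepsilon)n\log n$. This is the best published guarantee that we know for exact recovery from $Q$. (Lemma 1 of [1] states, without a full proof, that $K\le4n$ is necessary. As [2] already shows, this does not hold for exactly observed real weights.)

Farias, Jagabathula and Shah [3] study sparse approximate fits to $Q$. The perturbation we use is a case of the symmetric noise of De, O'Donnell and Servedio [4]. They apply fresh noise to every sample and observe complete rankings. We perturb each ranking once, in the spirit of smoothed analysis [5], and observe only $Q$.

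### 2.2 Relation to spans of random vectors

Odlyzko [6] proved that the span of not too many random sign vectors typically contains no sign vectors besides these and their negatives; see also [7]. Our main theorem is a statement of this type for perturbed permutation matrices. Jiang [8] recently proved that $(n-1)^2+1$ uniformly random permutation matrices are linearly independent with high probability. Independence determines the weights once the support is known. To find the support we must also exclude further permutations from the span, and we must do so when almost all of each ranking is adversarial.

Several of our tools are borrowed. Recovering a span from integer relations is the orthogonal lattice idea of Nguyen and Stern [9]. Conditioning on the unordered images of pairs is a standard device, also used in [8]. We use the Littlewood–Offord inequality of Erdős [10] and the linear case of zero-pattern counting [11]. The exponential potential in Section 5.3 is of the kind used in online packing [12], and the accounting of collisions in Section 5.4 follows the analysis of expander matrices in [13].

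## 3 Main results

**Exact recovery.** We work with the following two properties.

**Property 1** (P1\*). *No nonzero $z\in\mathbb Z^K$ with $\max_k|z_k|\le n^M$ satisfies $\sum_kz_kp_k=0$.*

**Property 2** (P2\*). *The matrices $P^{\sigma_1},\dots,P^{\sigma_K}$ are linearly independent, and their real span contains no other permutation matrix.*

P1\* is stronger than P1, but it excludes only finitely many hyperplanes. It holds with probability one for the weights of [1, 2], which are drawn independently and uniformly from an interval, and normalization does not affect it.

**Theorem 1.** *P2 implies P2\*. If the weights satisfy P1\*, then $f$ is the unique sparsest distribution with marginals $Q$ if and only if its support satisfies P2\*. In that case the algorithm of Section 4 outputs $f$.*

**Smoothed model, sparsity and Theorem 1.** The substance of this paper is to determine how often P2\* holds.

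*Smoothed model.* Fix any *base rankings* $\pi_1,\dots,\pi_K\in S_n$, with repetitions allowed, and an integer $t\le n$. Independently for each $k$, choose a uniformly random set of $t$ candidates and a uniformly random permutation $\gamma_k$ of that set. Put $\sigma_k=\pi_k\circ\gamma_k$. The decoder is told neither the base rankings nor $t$.

The choice $t=n$ is the random model of [1, 2].

**Theorem 2** (Main theorem). *For every $\varepsilon\in(0,1)$ there is a function $\eta_\varepsilon(t)$, tending to $0$ as $t\to\infty$, with the following property. Let $n\ge t$ and*
$$K\le\min\{(1-\varepsilon)n^2,\ (t!)^{1-\varepsilon}\}.\tag{1}$$
*For every choice of base rankings, with probability at least $1-\eta_\varepsilon(t)$, the rankings $\sigma_1,\dots,\sigma_K$ are distinct and satisfy P2\*. On this event, every distribution with this support whose weights satisfy P1\* is recovered exactly from its marginals.*

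**Limits of recovery.** Neither term in (1) can be substantially increased.

**Theorem 3.** *Draw the weights independently and uniformly from a bounded interval of positive reals and normalize them, adding the weights of equal rankings. Let $n\to\infty$, and suppose that $K\ge(n-1)^2+2$ or that $K/t!\to\infty$. Then there are base rankings for which every estimator recovers $f$ from $Q$ with probability $o(1)$.*

If $t\sim b\log n/\log\log n$ for a constant $b>0$, then $t!=n^{b+o(1)}$. Theorem 2, applied with $\varepsilon/4$, and Theorem 3 therefore give the following.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, take weights as in Theorem 3, and let $n\to\infty$. If $t\ge(2+\varepsilon)\log n/\log\log n$, recovery succeeds with probability $1-o(1)$ for any $K\le(1-\varepsilon)n^2$ base rankings. If $t\le(2-\varepsilon)\log n/\log\log n$, then for some $\lceil n^{2-\varepsilon/2}\rceil$ base rankings every estimator fails with probability $1-o(1)$.*

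Witnesses cannot give such a result, because P2 can fail already at $K=4n$. Take four copies of each of the $n$ cyclic shifts as base rankings. Every cell of $\sigma_1$ lies in at least three bases $\pi_j$ with $j\ne1$, and it is a witness only if its row is reshuffled in all three. So $\sigma_1$ has a witness with probability at most $n(t/n)^3$, which vanishes for $t=o(n^{2/3})$.

## 4 Theorem 1: Proof and Algorithm

Let $\mathcal W$ be the set of integer $n\times n$ matrices whose entries are at most $n^{M-1}$ in absolute value.

---

**Algorithm:**

1. Find $\mathcal W_Q=\{W\in\mathcal W:\langle W,Q\rangle=0\}$.
2. Find $T=\{\sigma\in S_n:\langle W,P^\sigma\rangle=0\text{ for all }W\in\mathcal W_Q\}$.
3. Solve $\sum_{\sigma\in T}x_\sigma P^\sigma=Q$ and output $x$.

---

Suppose first that P2 holds. The entry of $\sum_kc_kP^{\sigma_k}$ at a witness of $\sigma_k$ is $c_k$, which gives independence. If the sum is a permutation matrix, then every $c_k$ is $0$ or $1$, and row sums give $\sum_kc_k=1$. Hence P2\* holds.

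Now assume P1\*, and let $V$ be the span of the $P^{\sigma_k}$. If $W\in\mathcal W_Q$, the integers $z_k=\langle W,P^{\sigma_k}\rangle$ satisfy $|z_k|\le n^M$ and $\sum_kz_kp_k=0$, so they all vanish. Since $Q\in V$, it follows that
$$\mathcal W_Q=\mathcal W\cap V^\perp.$$

Let $U$ be any space spanned by permutation matrices, say of dimension $r$. By Cramer's rule, $U^\perp$ is spanned by vectors whose nonzero entries are, up to sign, $r\times r$ minors of a basis of permutation matrices. Hadamard's inequality bounds these minors by $n^{r/2}\le n^{M-1}$. So $\mathcal W\cap U^\perp$ spans $U^\perp$. This has two consequences:

* Taking $U=V$ shows that $T=\{\sigma:P^\sigma\in V\}$.
* If $Q\in U$, then $\mathcal W\cap U^\perp\subseteq\mathcal W_Q\subseteq V^\perp$, and so $V\subseteq U$.

Under P2\*, the first consequence shows that $T$ is the support of $f$, and independence shows that the output is $f$. If $f'$ has marginals $Q$ and sparsity at most $K$, the second consequence forces its support to span exactly $V$. That support is then contained in $T$, and $f'=f$.

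If P2\* fails, there is a nonzero $h:S_n\to\mathbb R$ with $\sum_\sigma h(\sigma)P^\sigma=0$ that vanishes off the support of $f$, except possibly at one permutation where it equals $1$. Row sums give $\sum_\sigma h(\sigma)=0$, so $h$ is negative somewhere on the support. Take the largest $\theta>0$ with $f+\theta h\ge0$. Then $f+\theta h$ is a different distribution with marginals $Q$ and sparsity at most $K$. $\square$

## 5 Theorem 2: Proof

Fix $\varepsilon$. Throughout this section $t$ is large in terms of $\varepsilon$. All limits are as $t\to\infty$, uniformly over $n\ge t$, over $K$ satisfying (1), and over the base rankings.

We generate $\sigma_k$ from a uniform permutation $g_k$ of the *labels* $[t]$ and an independent uniform injection $v_k:[t]\to[n]$, by setting
$$\sigma_k(v_k(a))=\pi_k\big(v_k(g_k(a))\big)\qquad(a\in[t])$$
and $\sigma_k=\pi_k$ elsewhere. Let $N_k=\sigma_k\setminus\pi_k$ be the set of *new cells*; there is one for each label moved by $g_k$. Let $D_k=\sigma_k\triangle\pi_k$, so that $|D_k|\le2t$.

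The number of cycles of $g_k$, counting fixed points, satisfies
$$\mathbb E\,t^{\operatorname{cyc}(g_k)}=\frac{t(t+1)\cdots(2t-1)}{t!}\le4^t.\tag{2}$$
Since $K\le t^{(1-\varepsilon)t}$, the probability that some $g_k$ has more than $(1-\varepsilon/2)t$ cycles is at most $(4t^{-\varepsilon/2})^t$. So with probability $1-o(1)$,
$$|N_k|\ge\varepsilon t/2\quad\text{for all }k.\tag{3}$$

A *relation of length $s$* is an identity
$$P^\tau=\sum_{k\in S}c_kP^{\sigma_k},\qquad\tau\in S_n,\quad S\subseteq[K],\quad|S|=s\ge2,\tag{4}$$
in which all $c_k$ are nonzero and the matrices on the right are linearly independent. Row sums give $\sum_kc_k=1$.

It suffices to show that the $\sigma_k$ are distinct and that there is no relation. Indeed, choose a basis of their span from among them. If there is no relation, every permutation matrix in the span is a member of this basis, and P2\* follows.

We divide relations at the length
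$$s_*=\begin{cases}M/t^3,&t\le\log^2n,\\ n\log^2n/t,&t>\log^2n.\end{cases}$$
In both cases
$$2\le s_*=o(M),\qquad\log(eM/s_*)=o(t),\qquad\frac{ts_*}{n\log n}\to\infty.\tag{5}$$
Section 5.1 excludes long relations by anti-concentration. Section 5.2 shows that nearly all coefficients of a short relation equal $1$. Sections 5.3 and 5.4 show that the negative coefficients are then too small to bring the sum down to $1$.

### 5.1 Long relations

We use Erdős's inequality [10]: if $c_1,\dots,c_d$ are nonzero reals and $\xi_1,\dots,\xi_d$ are independent fair bits, then $\sum_ic_i\xi_i$ takes any given value with probability at most $2^{-d}\binom d{\lfloor d/2\rfloor}\le(d+1)^{-1/2}$.

**Lemma 1.** *With probability $1-o(1)$ there is no relation of length greater than $s_*$.*

*Proof.* For any relation there is a set $I$ of $s$ cells on which the matrices $P^{\sigma_k}$, $k\in S$, remain independent. Fix $\tau$, $S$ and $I$, and let $E$ be the event that there is a relation with these data.

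*Rectangles avoiding $I$.* At least $\varepsilon M$ cells lie outside $I$. By two applications of Cauchy–Schwarz, at least $\varepsilon^4n^4$ quadruples $(i,i',j,j')\in[n]^4$ have $\{i,i'\}\times\{j,j'\}$ disjoint from $I$. At most $2n^3$ of them have $i=i'$ or $j=j'$. Put $\alpha=\varepsilon^4/20$. By averaging over random subsets, we can fix $A,B\subseteq[n]$ such that at least $\alpha n^4$ of these quadruples also satisfy
$$i\in A,\quad i'\notin A,\quad j\in B,\quad j'\notin B.$$
Call them *admissible*. The *corner* $(i,j)$ is the only cell of an admissible rectangle that lies in $A\times B$.

*Exposure.* Put $\delta=\alpha/128$ and $m=\lfloor\delta t\rfloor$. For each $k\in S$ in turn, perform $m$ rounds as follows. Take the two smallest labels $a,a'$ that have not occurred in earlier rounds for $k$. Reveal the unordered set $\{g_k(a),g_k(a')\}$, and list it as $(b,b')$ in an independent random order. Reveal $v_k$ at $a,a',b,b'$; these labels have now occurred. The quadruple of the round is
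$$X=\big(v_k(a),\ v_k(a'),\ \pi_k(v_k(b)),\ \pi_k(v_k(b'))\big).$$
The round is *active* if $X$ is admissible. Its unrevealed *bit* is $\xi=\mathbf 1\{g_k(a)=b\}$.

Given the earlier rounds, $(b,b')$ is a uniform pair of distinct labels not yet revealed as images. The probability that one of them has occurred before, or equals $a$ or $a'$, is at most $8m/(t-2m)\le16\delta$. Otherwise the four values of $v_k$ are sampled without replacement from the unused values, and their law is within total variation distance $16m/n\le16\delta$ of uniform on $[n]^4$. So the conditional law of $X$ is within $32\delta=\alpha/4$ of uniform.

*Anti-concentration.* Exchanging $g_k(a)$ and $g_k(a')$ changes nothing that has been revealed. Hence the bits are independent and fair, given the revealed data, all the $v_k$, and the remaining values of the $g_k$.

Condition on everything except the bits of active rounds. The restrictions of the $P^{\sigma_k}$ to $I$ are now fixed. So either $E$ is impossible, or these restrictions determine the coefficients $c_k$, all nonzero. Let $d_u$ be the number of active rounds with corner $u\in A\times B$. At the cell $u$, equation (4) prescribes a linear combination of these $d_u$ bits with nonzero coefficients. Different cells of $A\times B$ involve disjoint sets of bits. Therefore
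$$\Pr(E)\le\mathbb E\prod_{u\in A\times B}(d_u+1)^{-1/2}.$$

We follow this product through the $ms$ rounds. After $l$ rounds, at most $\alpha M/4$ cells have current count greater than $4l/(\alpha M)$. So with conditional probability at least $\alpha-\alpha/4-\alpha/4=\alpha/2$, the next round is active and its corner has count $d\le4l/(\alpha M)$. In that case the product is multiplied by
$$\sqrt{\frac{d+1}{d+2}}\le1-\frac1{2(d+2)}\le1-\frac{\alpha}{8(1+l/M)}.$$
The product never increases, so
$$\Pr(E)\le\exp\Big(-\frac{\alpha^2}{16}\sum_{l=0}^{ms-1}\frac1{1+l/M}\Big)\le\exp\Big(-\frac{\alpha^2}{16}G(s)\Big),\qquad G(s)=M\log\Big(1+\frac{ms}M\Big).$$

*Union bound.* There are at most $\exp\big(n\log n+2s\log(eM/s)\big)$ choices of $(\tau,S,I)$. For $s>s_*$ we have $G(s)\ge\frac12\min\{ms_*,M\}$, so $G(s)/(n\log n)\to\infty$ by (5). With $x=s/M$,
$$\frac{G(s)}{s\log(eM/s)}=\frac{\log(1+mx)}{x\log(e/x)}\ge\begin{cases}m/(2\log(eM/s_*)),&x\le1/m,\\ \sqrt m\,\log2/\log(e\sqrt m),&1/m\le x\le1/\sqrt m,\\ \log\sqrt m,&1/\sqrt m\le x\le1.\end{cases}$$
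All three bounds tend to infinity. Each of the at most $M$ lengths $s>s_*$ therefore contributes probability at most $e^{-n\log n}$. $\square$

### 5.2 The shape of a short relation

For $S\subseteq[K]$ of size $s$, let $\mathcal Z(S)$ be the family of supports of those matrices in $\operatorname{span}\{P^{\pi_k}:k\in S\}$ that have at most $n+2ts$ nonzero entries. This family is deterministic and contains $\emptyset$.

Regard the entries as linear functionals on this span. The zero set of a matrix is determined by any maximal independent subset of the entry functionals that vanish on it, and such a subset has at most $s$ members. Hence
$$|\mathcal Z(S)|\le\sum_{i\le s}\binom Mi\le(eM/s)^s.\tag{6}$$

A *collision* of $(S,Z)$ is a pair $(k,u)$ with $k\in S$, $u\in N_k$ and $u\in Z\cup\bigcup_{j\in S\setminus\{k\}}D_j$. Put $\Lambda=288$ if $t\le n^{2/3}$, and $\Lambda=12\lceil\log^3n\rceil$ otherwise. In both cases $\Lambda=o(t)$.

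**Lemma 2.** *With probability $1-o(1)$, every $(S,Z)$ with $1\le|S|\le s_*$ and $Z\in\mathcal Z(S)$ has at most $\Lambda|S|$ collisions.*

*Proof.* Condition on all the $g_k$. Color the labels moved by $g_k$ with three colors so that $a$ and $g_k(a)$ always get different colors. Give the new cell in row $v_k(a)$ the color of $a$. Within one color, the pairs $\{a,g_k(a)\}$ are disjoint.

Suppose that $(S,Z)$ has more than $\Lambda s$ collisions, where $s=|S|$. For $S'\subseteq S$ put
$$Z'=Z\cup\bigcup_{j\in S\setminus S'}D_j,\qquad\text{so that }|Z'|\le n+4ts.$$
If $S'$ is a uniformly random subset, each collision $(k,u)$ has $k\in S'$ and $u\in Z'$ with probability at least $1/4$. So for some $S'$ and some color, at least $h=\Lambda s/12$ pairs $(k,u)$ of that color satisfy $k\in S'$ and $u\in N_k\cap Z'$.

Fix $S$, $Z$, $S'$ and the color. By (6) there are at most $3\cdot2^s(eM/s)^{2s}\le(7M/s)^{2s}$ choices. Condition also on the $v_j$ with $j\notin S'$, which fixes $Z'$. Any $r$ specified new cells of one color in one ranking involve $2r$ distinct labels. They all lie in $Z'$ with probability at most
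$$\frac{|Z'|^r}{n(n-1)\cdots(n-2r+1)}\le\Big(\frac{e^2|Z'|}M\Big)^r.$$
Different rankings are independent. The probability for our fixed choice is therefore at most
$$\binom{ts}h\Big(\frac{e^2|Z'|}M\Big)^h\le\Big(\frac{12e^3\rho}{\Lambda}\Big)^{\Lambda s/12},\qquad\rho=\frac tn+\frac{4t^2s}M.\tag{7}$$

Suppose that $t\le n^{2/3}$. We claim that $\rho\le(s/M)^{1/8}$. The right side is at least $n^{-1/4}$, while $t/n\le n^{-1/3}$. If $t>\log^2n$, then $4t^2s/M\le4n^{-1/3}\log^2n$. If $t\le\log^2n$, then $s/M\le t^{-3}$, and so $4t^2s/M\le4(s/M)^{1/3}=o((s/M)^{1/8})$. This proves the claim. Since $12e^3<288$, the bound (7) is at most $(s/M)^{3s}$. The total failure probability is at most $\sum_{1\le s\le s_*}(49s/M)^s=o(1)$.

If $t>n^{2/3}$, then $\rho\le1+4\log^2n$, so (7) is at most $e^{-s\log^3n}$. The union bound again gives $o(1)$. $\square$

From now on assume (3) and the conclusions of Lemmas 1 and 2.

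First, the rankings are distinct. Suppose that $\sigma_k=\sigma_j$ with $k\ne j$. Then $Z=\pi_k\triangle\pi_j$ is the support of $P^{\pi_k}-P^{\pi_j}$ and has at most $4t$ cells, so it belongs to $\mathcal Z(\{k,j\})$. Every cell of $N_k$ lies in $Z\cup N_j$. This gives at least $\varepsilon t/2>2\Lambda$ collisions, which is impossible.

Next, consider a relation (4), necessarily of length $s\le s_*$. The matrix
$$H=\sum_{k\in S}c_kP^{\pi_k}=P^\tau-\sum_{k\in S}c_k(P^{\sigma_k}-P^{\pi_k})$$
has at most $n+2ts$ nonzero entries, so its support $Z$ belongs to $\mathcal Z(S)$. Suppose that $k\in S$, $u\in N_k$, and $(k,u)$ is not a collision of $(S,Z)$. At the cell $u$ the last identity reads $P^\tau_u=c_k$. Hence $c_k=1$ and $u\in\tau$.

Pairs that are not collisions occupy distinct cells, so $s(\varepsilon t/2-\Lambda)\le n$, and thus $s\le4n/(\varepsilon t)$. If $c_k\ne1$, every new cell of $\sigma_k$ gives a collision. At least one such $k$ exists, because $s\ge2$ and the coefficients sum to $1$. Therefore
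$$1\le\#\{k\in S:c_k\ne1\}\le\frac{2\Lambda s}{\varepsilon t}\le\frac{8\Lambda n}{\varepsilon^2t^2}.\tag{8}$$

If $t>n^{2/3}$, the right side is less than $1$. So no relation exists, and Theorem 2 is proved in that range.

It remains to treat $t\le n^{2/3}$, where $\Lambda=288$. Put $C=8\Lambda/\varepsilon^2$. Let $c_+$ be the sum of the positive coefficients, and let $c_-=c_+-1$ be the sum of the absolute values of the negative ones. By (8), we have $s\ge\varepsilon t/(2\Lambda)$, and at least half of the coefficients equal $1$. Thus $c_+\ge\varepsilon t/(4\Lambda)$, and
$$\#\{k\in S:c_k<0\}\le Cn/t^2,\qquad c_-=(1-o(1))c_+.\tag{9}$$

### 5.3 Scoring the new cells

Each new cell of a ranking with a negative coefficient must be covered by rankings with positive coefficients. The next lemma provides a certificate that the base rankings cannot do this economically.

**Lemma 3.** *Let $t\le n^{2/3}$. With probability $1-o(1)$ the following holds. For every $R\subseteq[K]$ with $|R|\le Cn/t^2$ and all positive numbers $(\mu_k)_{k\in R}$, there are scores $y(k,u)\in[0,\sqrt t\,]$, for $k\in R$ and $u\in N_k$, such that*
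$$\sum_{k\in R}\ \sum_{u\in N_k\cap\pi_j}y(k,u)\le\Big(\frac{1-\varepsilon}2+o(1)\Big)t\quad\text{for every }j\in[K],\tag{10}$$
$$\sum_{k\in R}\mu_k\sum_{u\in N_k}y(k,u)\ge\Big(\frac{1+\varepsilon}2-o(1)\Big)t\sum_{k\in R}\mu_k.\tag{11}$$
*The error terms depend only on $\varepsilon$ and $t$.*

*Proof.* The two bounds in (1) enter together through
$$K/n\le\sqrt K\le t^{(1-\varepsilon)t/2}.\tag{12}$$

*The scoring rule.* Consider a sequence $k_1,\dots,k_q$ of distinct indices with $q\le Cn/t^2$, and process them in order. For the index $k$, go through the cycles of $g_k$ in order of their smallest labels. Within a cycle, start from its smallest label and reveal $v_k$ one label at a time, following $g_k$. Each step from a label $a$ to a fresh label $g_k(a)$ reveals the new cell in row $v_k(a)$. Call these cells *probes*. The index $k$ has $t-\operatorname{cyc}(g_k)$ probes. Its other new cells receive score $0$.

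For each $j\in[K]$, let $Y_j$ be the total score given so far to probes lying in $\pi_j$, and let $\Phi=\sum_jt^{Y_j}$. Call a cell $u$ *heavy* if currently
$$\sum_{j:\,u\in\pi_j}t^{Y_j}>t\Phi/n.$$
These sums add up to $\Phi$ along any row, so each row has at most $n/t$ heavy cells.

Put $r_1=n\,t^{-\sqrt t-1}$. A probe that is heavy when revealed receives score $0$. Any other probe of $k_i$ receives score $\sqrt t$ if $i\le r_1$, and score $1$ if $i>r_1$.

*Proof of (10).* Giving a positive score $y$ multiplies $\Phi$ by at most $1+t^{y+1}/n$. At most $tr_1$ probes receive $\sqrt t$, and at most $Cn/t$ receive $1$. Since $\Phi$ starts at $K$, it never exceeds $Ke^{(C+1)t}$. Just before the last increase of $Y_j$, if there is one, we have $t^{Y_j}\le t\Phi/n$. So at the end
$$t^{Y_j}\le\max\big\{1,\ t^{\sqrt t+1}e^{(C+1)t}K/n\big\}.$$
By (12), the bound (10) holds for every sequence.

*The total score of a fixed sequence.* Let $L$ be the number of probes that were heavy when revealed, plus $\sum_i\operatorname{cyc}(g_{k_i})$. Exactly $tq-L$ probes have positive score. Condition on the $g_k$. Just before a probe is revealed, its row and the set of heavy cells are known, and its column is uniform among at least $n-t\ge n/2$ values. So it is heavy with conditional probability at most $2/t$. Together with (2), this gives
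$$\mathbb E\,t^L\le4^{tq}\,3^{tq}=12^{tq}.\tag{13}$$

*A union bound over coarse orderings.* We cannot afford all orderings of all sets, so we restrict them. Define $q_0=0$ and $q_{i+1}=q_i+1+\lfloor q_i/t\rfloor$. The intervals $(q_i,q_{i+1}]$ are *blocks* of positions. A sequence is *canonical* if its length is some $q_i$ and its entries increase within each block.

The block containing position $p$ has size at least $p/(t+1)$. Let $\ell_1,\ell_2,\dots$ be the sizes of the blocks making up a length $q$. Using $\ell!\ge(\ell/e)^\ell$,
$$\prod_i\ell_i!\ \ge\ \prod_{p=1}^q\frac p{e(t+1)}\ \ge\ \Big(\frac q{e^2(t+1)}\Big)^q.$$
So there are at most $K^q/\prod_i\ell_i!\le(e^2(t+1)K/q)^q$ canonical sequences of length $q$. By (13) and Markov's inequality, all canonical sequences of length $1\le q\le Cn/t^2$ satisfy
$$L\le q\,\frac{\log(K/q)+3t}{\log t},\tag{14}$$
except with probability at most $\sum_{q\ge1}\big(e^2(t+1)(12/e^3)^t\big)^q=o(1)$.

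Assume (14). If $q\le r_1$, then $K\le t^{(1-\varepsilon)t}$ shows that the total score is at least $\sqrt t\,q(\varepsilon t-3t/\log t)\ge tq$. If $q>r_1$, then $K/q\le t^{\sqrt t+1}K/n$, and we bound $tq-L$ using (12). In both cases the total score is at least $\beta q$, where
$$\beta=\frac{1+\varepsilon}2\,t-\sqrt t-1-\frac{3t}{\log t}.$$

*Proof of (11).* List $R$ in decreasing order of $\mu_k$. Discard the last block if it is incomplete, giving its members score $0$. Sort each remaining block by index, and score the resulting canonical sequence. A prefix ending at a block boundary is itself canonical, and its scores do not depend on what follows it.

For $1\le p\le|R|$, choose $i$ with $q_i\le p<q_{i+1}$. Then $p\le(1+1/t)q_i$. The first $p$ members in the order of $\mu$ include the canonical prefix of length $q_i$, so their total score is at least $\beta p/(1+1/t)$. This holds for every $p$, and summation by parts gives (11). $\square$

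### 5.4 Excluding short relations

Assume also the conclusion of Lemma 3, and suppose that a relation (4) exists. Let $R=\{k\in S:c_k<0\}$ and $S_+=S\setminus R$. By (9), the lemma applies to $R$ with $\mu_k=-c_k$.

For a cell $u$, put $\nu(u)=\sum_{j\in S_+:\,u\in N_j}c_j$. If $k\in R$ and $u\in N_k$, then $P^\tau_u\ge0$ gives $\mu_k\le\sum_{j\in S_+:\,u\in\sigma_j}c_j$. Since $\sigma_j\subseteq\pi_j\cup N_j$, it follows that
$$\mu_k\le\sum_{j\in S_+:\,u\in\pi_j}c_j+\min\{\mu_k,\nu(u)\}.\tag{15}$$

We bound the total of the last term. Order $S$ by decreasing $|c_j|$. Call a pair $(j,u)$ with $u\in N_j$ a *repeat* if $u$ is also a new cell of an earlier member. Apply Lemma 2 to each initial segment of $S$ with $Z=\emptyset$. It shows that the first $p$ members have at most $\Lambda p$ repeats, for every $p$. By summation by parts,
$$\sum_{\text{repeats }(j,u)}|c_j|\le\Lambda(c_++c_-).$$
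At a given cell $u$, at most one pair $(k,u)$ with $k\in R$ is not a repeat. If there is one, then every pair contributing to $\nu(u)$ is a repeat. Bound the minimum in (15) by $\nu(u)$ for that pair, and by $\mu_k$ for the others. This gives
$$\sum_{k\in R}\sum_{u\in N_k}\min\{\mu_k,\nu(u)\}\le\Lambda(c_++c_-).\tag{16}$$

Multiply (15) by $y(k,u)$ and sum over $k\in R$ and $u\in N_k$. By (10), (11) and (16),
$$\Big(\frac{1+\varepsilon}2-o(1)\Big)t\,c_-\ \le\ \Big(\frac{1-\varepsilon}2+o(1)\Big)t\,c_++288\sqrt t\,(c_++c_-).$$
Dividing by $tc_+$ and using (9), we obtain $\varepsilon\le o(1)$, a contradiction for large $t$. So with probability $1-o(1)$ the rankings are distinct and there is no relation, which gives P2\*. The statement about recovery follows from Theorem 1. $\square$

## 6 Theorem 3: Proof

Condition on $\sigma_1,\dots,\sigma_K$, and let $T$ be the set of distinct rankings among them. Then $f$ has a density on the simplex of distributions on $T$.

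Suppose that $\sum_{\sigma\in T}h(\sigma)P^\sigma=0$ for some nonzero $h$. Row sums show that $h$ is parallel to the simplex, and $Q$ is constant on each line in the direction $h$. An estimator is correct at no more than one point of each such line. By Fubini's theorem it succeeds with probability zero, even if it knows $T$. For a randomized estimator, first fix its random choices. It therefore suffices to find base rankings for which the matrices $P^\sigma$, $\sigma\in T$, are dependent with probability $1-o(1)$.

Suppose that $K\ge(n-1)^2+2$. If the bases are independent and uniform, so are the $\sigma_k$. The first $(n-1)^2+2$ of them are then distinct except with probability at most $n^4/n!$. By averaging, some fixed choice of bases does at least as well. Whenever these rankings are distinct, they are dependent by dimension.

Suppose instead that $K/t!\to\infty$. We use the dependence noted in [1],
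$$P^{\mathrm{id}}+P^{(12)(34)}=P^{(12)}+P^{(34)}.$$
Take each of these four permutations as a base at least $\lfloor K/4\rfloor$ times. A shuffle is trivial with probability $1/t!$. So all four belong to $T$ except with probability at most $4\exp(-\lfloor K/4\rfloor/t!)=o(1)$. $\square$

## 7 Conclusion

For generic weights, the sparsest fit to the first order marginals is correct exactly when the support is linearly independent and spans no other ranking. We showed that this holds up to sparsity $(1-\varepsilon)n^2$, compared with $(1-\varepsilon)n\log n$ for the witness condition. It also holds far beyond uniformly random rankings: any family will do once $(2+\varepsilon)\log n/\log\log n$ candidates are reshuffled in each member. Neither the sparsity nor the size of the shuffle can be improved by a constant factor.

**Next Steps.** Our decoder uses exact marginals and exhaustive search. It is open whether recovery with such small shuffles is possible in polynomial time, and how much precision it needs. We have not optimized the rate at which $\eta_\varepsilon(t)$ tends to zero. It would also be useful to find the threshold for local perturbations, in which each candidate moves by only a few positions.
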